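# Matching the best junction tree on every subset of the variables in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting the best junction tree with clusters of size $k\ge3$ is NP-hard. Moreover, the best junction tree on all variables may be a poor model for some groups of them. For every fixed $k$ we give a deterministic polynomial-time algorithm that predicts the entries of a discrete data table one at a time, row after row. Let the table have $N$ rows and $d$ variables, and let $U$ be any subset of the variables. The logarithmic loss of the algorithm on the columns in $U$ exceeds that of any junction tree distribution on $U$, with clusters of size at most $k$, by at most
$$\tfrac12\dim\cdot\log N+O\big(|U|\log(2|U|)\log(2d)\big).$$
Here $\dim$ is the number of parameters of the junction tree, and the hidden constant depends on $k$ and the alphabet size. One run satisfies the bound for all subsets simultaneously, on every table. The forecasts may use all entries revealed earlier, including those outside $U$. They do not form a junction tree distribution, and an example shows that they cannot. We also treat time intervals and independent samples from an arbitrary distribution.

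**Keywords:** Junction tree · $t$-cherry junction tree · Markov network · Sequential prediction · Kullback–Leibler divergence · Contingency table

## 1 Introduction

A junction tree builds a high-dimensional distribution from low-dimensional marginals. For clusters of size two, the best approximation in Kullback–Leibler divergence is the Chow–Liu tree [4]. For clusters of size $k\ge3$ the problem is NP-hard [16], and the approximation ratio of Karger and Srebro [9] deteriorates faster than exponentially in $k$. Malvestuto [11] and Szántai and Kovács [17] proposed greedy algorithms, and [17] studies conditions under which the greedy choice is right. The polynomial-time methods of [3, 13] obtain their guarantees for distributions that have a thin junction tree with sufficiently strong dependences.

Finding the optimum would not remove a second difficulty. Different groups of variables may have very good junction trees that do not fit into a common one. An optimal junction tree must then sacrifice some of the groups. We therefore ask for more than the optimum. Can one efficient predictor be as good, on each group of variables, as the best junction tree designed for that group alone?

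We show that it can, for every fixed $k$ and without assumptions on the data. Suppose that a predictor is supplied for each variable given each set of at most $k-1$ others. On every subset $U$, our algorithm loses at most $O(|U|\log(2|U|)\log(2d))$ more than the best combination of these predictors along a junction tree of width $k$ on $U$ (Theorem 1). This overhead does not grow with the number of rows. For arbitrary supplied predictors it is optimal up to the factor $\log(2|U|)$ and a constant depending on $k$ (Proposition 1). Standard frequency estimators then give the bound in the abstract, whose coefficient of $\log N$ cannot be improved in general (Theorem 2).

The algorithm returns forecasts rather than a junction tree, and it uses the whole revealed part of the current row. It relies on the ellipsoid method, and we make no claim about its practical speed.

The closest earlier results on structure learning concern the full set of variables. Meilă and Jaakkola [12] average over spanning trees with the matrix-tree theorem. Bhattacharyya et al. [1] use online learning to obtain efficient learners for trees and for Bayesian networks with a known chordal skeleton and bounded in-degree. In exponential time, a guarantee for all subsets follows from the specialist algorithm of Freund et al. [5]. Already for $k=2$, that algorithm requires sums over the subtrees of a graph, and counting subtrees is #P-complete [8]. We know of no earlier polynomial-time algorithm with our guarantee for all subsets, even for $k=2$.

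Several known ideas enter the proof. Replacing an intractable potential by a relaxation is the approach of Rakhlin, Shamir and Sridharan [14]. Choosing forecasts so that a potential cannot grow is defensive forecasting [18]. We use one flow for each variable, as in the flow bound of Im, Moseley, Ngo and Pruhs [7]. Our mixing argument is related to the clamping inequality of Weller and Domke [19]. The new ingredient is a concave entropy on a polytope that describes the subset, the junction tree and the values together.

Section 2 fixes the notation and states the results we cite. Section 3 describes the algorithm and compares it with junction tree fitting on an example. Section 4 contains the theorems and their proofs. Section 5 concludes.

## 2 Preliminaries

Let $V=\{1,\dots,d\}$. Every variable takes values in an alphabet $\Omega$ of size $q\ge2$. The integer $k\ge2$ is fixed, and logarithms are natural.

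A *junction tree* $J$ on a nonempty set $U\subseteq V$ is a tree whose nodes carry subsets of $U$, called clusters. For each $v\in U$, the clusters containing $v$ must form a nonempty subtree. We say that $J$ has *width* $k$ if no cluster has more than $k$ elements.

Root $J$, list its clusters with parents before children, and number the variables in order of first appearance. For a $t$-cherry junction tree this is a puzzle numbering in the sense of [17]. Let $S_v$ consist of the variables preceding $v$ in the first cluster that contains $v$. A *junction tree distribution* on $J$ is a product of conditional distributions
$$R(x_U)=\prod_{v\in U}R_v(x_v\mid x_{S_v}).$$
This is equivalent to the usual formula with cluster marginals divided by separator marginals. The number of parameters is
$$\dim J=\sum_{v\in U}(q-1)q^{|S_v|}.$$

For $X\sim P$, the smallest value of $\mathbb E[-\log R(X_U)]$ on a given $J$ is $\sum_vH(X_v\mid X_{S_v})$. It is attained by the distribution $P_J$ formed from the conditionals of $P$. Minimizing over junction trees of width $k$ on $U$, we put
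$$H_k(U)=\min_J\sum_{v\in U}H(X_v\mid X_{S_v})=H(X_U)+\min_J KL(P_U,P_J).$$
The greedy algorithms of [11, 17] aim at $H_k(V)$.

**Definition 1.** A *cherry* is a pair $(v,S)$ with $v\in V$, $S\subseteq V\setminus\{v\}$ and $|S|\le k-1$. A *network of width $k$* on $U$ is a family of cherries $(v,S_v)$, $v\in U$, such that

- the arcs from $S_v$ to $v$ form an acyclic graph on $U$;
- some junction tree of width $k$ on $U$ has each set $S_v\cup\{v\}$ inside a cluster.

Every junction tree of width $k$ gives such a network by the numbering above.

**The prediction problem.** The data are rows $x^1,x^2,\dots\in\Omega^V$. Before row $n$, the forecaster receives a *local predictor* $K^n_{v,S}(x_v\mid x_S)$ for each cherry. This is a conditional distribution with positive rational entries, and it may depend in any way on earlier rows or on outside information.

All entries of the row are then revealed one by one, in an arbitrary and possibly adaptive order. When told that variable $t$ comes next, the forecaster announces a distribution $Q$ on $\Omega$. Its loss is $\ell(n,t)=-\log Q(x^n_t)$.

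We use three known results.

**Fact A** (Bodlaender [2]). There is an absolute constant $c_0$ with the following property. A graph with $m$ vertices and treewidth at most $k-1$ has a rooted binary tree decomposition of depth at most $c_0\log(2m)$ whose clusters have at most $3k$ elements.

**Fact B** (Krichevsky and Trofimov [10]). Predict a sequence over $\Omega$ by giving each symbol a probability proportional to its past count plus $1/2$. On every sequence of length $m\ge1$, the loss exceeds that of any fixed distribution by at most $\frac{q-1}2\log m+c_q$, where $c_q$ depends only on $q$.

**Fact C** (ellipsoid method [6, Section 4.3]). Let $\Psi$ be continuous and concave on a nonempty polytope given by rational linear constraints. Suppose that $|\Psi|\le W$ for a known $W$, and that $\Psi$ can be evaluated at rational points to any number of digits in polynomial time. Then $\max\Psi$ can be computed within $\delta$ in time polynomial in the input length, $\log W$ and $\log(1/\delta)$.

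To obtain Fact C in this form, restrict to the affine hull of the polytope and optimize over the region under the graph of $\Psi$ with a weak membership oracle.

For a nonnegative function $f$ on a finite set, write
$$|f|=\sum_xf(x),\qquad \eta(f)=-\sum_xf(x)\log f(x).$$
A number is regarded as a function on one point. For nonnegative numbers $y_1,\dots,y_j$ let
$$\sigma(y_1,\dots,y_j)=\sum_i\eta(y_i)-\eta\Big(\sum_iy_i\Big).$$
This is $\sum_i y_i$ times the entropy of the proportions. It is nonnegative, concave and positively homogeneous, and therefore superadditive.

## 3 An algorithm for predicting with all junction trees at once

We cut balanced junction trees into pieces, of which there are only polynomially many kinds. Put $D=\lceil c_0\log(2d)\rceil$.

**Definition 2.** A *labelled separator* is a quadruple $s=(j,B,\pi,O)$. It consists of a depth $j\in\{0,\dots,D\}$, a set $B\subseteq V$ with $|B|\le3k$, a rank function $\pi:B\to\{1,\dots,d\}$, and a subset $O\subseteq B$. The *root* $s_0$ has depth $0$ and $B=\emptyset$.

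A *piece* $r$ consists of:

- a labelled separator $s(r)=(j,B,\pi,O)$, called its *top*;
- a cluster $C_r\supseteq B$ of at most $3k$ variables, and an extension of $\pi$ to $C_r$;
- an ordered list of at most two labelled separators $s_i(r)=(j+1,B_i,\pi|_{B_i},O_i)$ with $B_i\subseteq C_r$, called its *bottoms* (there are none if $j=D$);
- a set $F_r$ such that $O\cup(C_r\setminus B)$ is the disjoint union of $F_r$ and the sets $O_i$;
- for each $v\in F_r$, a cherry $(v,S_v)$ with $S_v\subseteq C_r$ and $\pi(u)<\pi(v)$ for all $u\in S_v$.

The variables of $C_r\setminus B$ are *new* in $r$.

The set $O$ records the variables whose cherries are still to be placed, and the ranks prevent directed cycles. Let $M$ be the number of pieces. For fixed $k$ it is polynomial in $d$. In row $n$, a piece carries the factor
$$\psi_r(x_{C_r})=\prod_{v\in F_r}K^n_{v,S_v}(x_v\mid x_{S_v}).$$

An *assembly* is a rooted ordered tree with a piece at every node. The root piece has top $s_0$. A node with piece $r$ has one child for each bottom, and its $i$-th child has top $s_i(r)$. An assembly is *proper* if no variable is new at two nodes. Properness is a global condition, and the next definition replaces it by linear constraints.

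**Definition 3.** A *fractional assembly* $z$ consists of nonnegative functions

- $\nu_s$ on $\Omega^B$, for each labelled separator $s=(j,B,\pi,O)$;
- $m_r$, $h^t_r$ and $g^t_{r,i}$ on $\Omega^{C_r}$, for each piece $r$, variable $t$ and bottom index $i$.

In an equation for $\nu_s$, let $f^\downarrow$ denote the function obtained from $f$ by summing out the variables outside $B$. We require
$$\nu_{s_0}=1,\qquad \nu_s=\sum_{r:\,s(r)=s}m_r^\downarrow\quad\text{for all }s,\tag{1}$$
$$\nu_s=\sum_{(r,i):\,s_i(r)=s}m_r^\downarrow\quad\text{for }s\ne s_0.\tag{2}$$
For every $t\in V$ we also require
$$\begin{cases}h^t_r=0\text{ and all }g^t_{r,i}=0&\text{if $t$ is new in $r$},\\ m_r=h^t_r+\sum_ig^t_{r,i}&\text{otherwise},\end{cases}\tag{3}$$
$$\nu_s=\sum_{r:\,s(r)=s}(h^t_r)^\downarrow+\sum_{(r,i):\,s_i(r)=s}(g^t_{r,i})^\downarrow\quad\text{for }s\ne s_0.\tag{4}$$
We call $z$ *compatible* with a partial row if every $m_r$ vanishes at all arguments that disagree with that row.

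One should read $m_r(x)$ as the expected number of nodes with piece $r$ and values $x$. The part $g^t_{r,i}$ counts those where $t$ becomes new in the subtree of the $i$-th child. The part $h^t_r$ counts those where $t$ is new nowhere in the subtree of the node.

The fractional assemblies compatible with a partial row form a polytope with a description of polynomial size. It is bounded, because (1) and (2) allow total mass at most $2^j$ at depth $j$. It is nonempty, because one may use only the root piece with empty cluster and no bottoms.

A *scalar assembly* is defined in the same way, with numbers in place of functions. Replacing each function $f$ in $z$ by $|f|$ gives a scalar assembly, denoted $|z|$.

**Definition 4.** For a fractional or scalar assembly let
$$\mathcal H_0(z)=\sum_r\eta(m_r)-\sum_s\eta(\nu_s),$$
$$\mathcal H_t(z)=\sum_{r:\ t\text{ not new in }r}\Big[\eta(h_r^t)+\sum_i\eta(g^t_{r,i})-\eta(m_r)\Big]\qquad(t\in V),$$
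$$\mathcal E(z)=\mathcal H_0(z)+\sum_{t\in V}\mathcal H_t(z)-\log(2d)\sum_{t,r,i}|g^t_{r,i}|.$$
The *mass* of variable $t$ is
$$u_t(z)=\sum_{r:\ t\text{ new in }r}|m_r|.$$

By (1) and (3), each of $\mathcal H_0$ and $\mathcal H_t$ is a sum of terms of the form $\sigma$. Hence they are nonnegative and concave, and $\mathcal E$ is concave.

We also have
$$0\le u_t(z)\le1.\tag{5}$$
Indeed, (1) and (3) give $\sum_s|\nu_s|=u_t+\sum_r|h_r^t|+\sum_{r,i}|g^t_{r,i}|$. Subtracting the masses in (4), for all $s\ne s_0$, leaves $1=u_t+\sum_{r:s(r)=s_0}|h^t_r|$.

The algorithm keeps a weight $L_r$ for each piece. With the current weights and the factors of the current row, its objective is
$$\Psi(z)=\sum_rL_r|m_r|+\sum_r\sum_xm_r(x)\log\psi_r(x)+\mathcal E(z).$$

**Algorithm 1.**

*Input:* the local predictors and the entries of the table, as they arrive.

*Output:* a forecast for each entry.

*Step 1. Initialization.* Set $L_r=-1-\log M$ for every piece.

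*Step 2. Forecast.* Suppose that the next entry is the $j$-th one overall and belongs to variable $t$. Let $y$ be the revealed part of its row. Put
$$\theta=1-\frac1j,\qquad\delta=\frac1{j(j+1)},\qquad\Gamma=2qj(j+1).$$
For $a\in\Omega$ and $0<p\le1$ define
$$\Phi_a(p)=\max\Big\{\Psi(z)+u_t(z)\log\tfrac1p:\ z\text{ compatible with }y\text{ and with }x_t=a\Big\}.$$
For each $a$, find by bisection an integer $i_a\in\{1,\dots,\Gamma\}$ such that
$$\Phi_a\Big(\frac{i_a}\Gamma\Big)\le\theta+\frac\delta2,\qquad\text{and}\qquad i_a=1\ \text{ or }\ \Phi_a\Big(\frac{i_a-1}\Gamma\Big)>\theta.\tag{6}$$
Announce $Q(a)=i_a/\sum_bi_b$.

*Step 3. Update.* When $x^n_t$ is revealed, add $\ell(n,t)$ to $L_r$ for every piece in which $t$ is new. When the row is complete, also add $\log\psi_r(x^n_{C_r})$ to every $L_r$. Return to Step 2.

The next example compares the algorithm with junction tree fitting. It shows that the guarantee for all subsets is strictly stronger than matching the optimal junction tree on $V$.

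**Example 1.** Let $k=3$. Index seven binary variables by the nonzero vectors $v\in\mathbb F_2^3$, and set $X_v=\langle v,Z\rangle$ with $Z$ uniform in $\mathbb F_2^3$. Take a table of $N$ rows in which the eight possible rows occur equally often. We measure losses in bits.

In any junction tree of width $3$, the entropy $H(X_v\mid X_{S_v})$ is $0$ if $S_v\cup\{v\}$ is a line $\{a,b,a+b\}$, and is $1$ otherwise. Four variables of cost $0$ would give four distinct lines among the clusters. Distinct lines share no pair of variables, so the underlying graph would have at least $12$ edges. But a graph of treewidth two on seven vertices has at most $11$. Thus every junction tree distribution of width $3$ on $V$ loses at least $4N$ bits. This includes the outputs of both greedy algorithms and the exact optimum. It also holds for every Bayesian average of these models, since an average of likelihoods is at most their maximum.

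Now omit one variable $w$, and choose a basis $a,b,c$ with $a+b+c=w$. The clusters
$$\{a,b,c\},\quad\{a,b,a+b\},\quad\{a,c,a+c\},\quad\{b,c,b+c\}$$
represent the other six variables exactly, with loss $3N$. By inequality (9) below, Algorithm 1 with frequency estimators loses at most $3N+O(\log N)$ on each of these seven subsets. Every variable lies in six of them. Its total loss is therefore at most $3.5N+O(\log N)$.

## 4 Theorems related to the algorithm

The first two lemmas connect assemblies with networks.

In an assembly, identify an occurrence of $v$ in the cluster of a node with its occurrence at the parent whenever $v$ is not new at the node. The resulting classes are called *copies*. An assembly that is not proper has several copies of some variable, and these may take different values.

**Lemma 1.** For every assembly, the product of the factors $\psi_r$ over its nodes sums to $1$ over all assignments of values to the copies.

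*Proof.* A copy of $v$ is new at exactly one node. There $v$ belongs either to $F_r$ or to exactly one $O_i$. In the second case the same alternative holds at the $i$-th child, and so on. A leaf has no bottoms, so this path ends at a node with $v\in F_r$. Conversely, from any node with $v\in F_r$ one can follow the sets $O$ upwards to the node where that copy is new. Hence each copy receives exactly one cherry.

The rank is constant on a copy, and the conditioning copies in its cherry have smaller rank. So the product is the joint distribution of a Bayesian network on the copies. ∎

**Lemma 2.** Let $(v,S_v)_{v\in U}$ be a network of width $k$, and put $D_U=c_0\log(2|U|)$. There is a proper assembly with at most $|U|(D_U+1)$ nodes whose new variables are exactly those of $U$. Its cherries are those of the network, each occurring once. There is also a scalar assembly $z$ in which $m_r$ is the number of its nodes with piece $r$, and
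$$\mathcal E(z)\ge-|U|D_U\log(2d).$$

*Proof.* Make each set $S_v\cup\{v\}$ a clique. The resulting graph on $U$ has treewidth at most $k-1$. Take the decomposition of Fact A. Every clique lies in a cluster, so for each $v$ we can choose a node $\alpha(v)$ whose cluster contains $S_v\cup\{v\}$. Keep only the chosen nodes and their ancestors. At most $|U|(D_U+1)$ nodes remain.

Let $\pi$ be a topological numbering of the network. At each node define:

- $B$ as the intersection of its cluster with that of its parent, with $B=\emptyset$ at the root;
- $O$ as the set of $v\in B$ for which $\alpha(v)$ lies in the subtree of the node;
- $F$ as the set of $v$ for which $\alpha(v)$ is the node itself, with the cherries of the network.

If $v$ is new at a node,all clusters containing $v$ lie in its subtree. So, for a node with cluster $C$, the set $O\cup(C\setminus B)$ consists of the $v\in C$ with $\alpha(v)$ in the subtree. Either $\alpha(v)$ is the node itself, or it lies under exactly one child. In the latter case the cluster of that child contains $v$, by connectedness. This is the disjoint union required in Definition 2. Connectedness also shows that each $v\in U$ is new exactly once.

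Let $m_r$ count the nodes with piece $r$, and let $\nu_s$ count the nodes with top $s$. Among the nodes with piece $r$, let $g^t_{r,i}$ count those whose $i$-th child has in its subtree a node where $t$ is new. Let $h^t_r$ count those whose own subtree has no such node.

Equations (1)–(3) follow directly from these definitions and properness. In (4), each non-root node is counted once: either by its own $h^t$ or by the $g^t$ of its parent. Finally, $\sum_{r,i}g^t_{r,i}$ is at most $D_U$ for $t\in U$ and is zero otherwise, while the entropy terms are nonnegative. ∎

The next lemma shows that opening a new row cannot increase the objective.

**Lemma 3.** For every fractional assembly,
$$\sum_r\sum_xm_r(x)\log\psi_r(x)+\mathcal E(z)\le\mathcal E(|z|).$$

*Proof.* Superadditivity of $\sigma$ gives $\mathcal H_t(z)\le\mathcal H_t(|z|)$ for $t\in V$. The linear term of $\mathcal E$ is the same on both sides. It remains to treat $\mathcal H_0$.

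Generate a random assembly with values, from the root downwards. At a node with top $s$ and inherited values $x_B$, choose a piece $r$ with top $s$ and an extension $x$ of $x_B$ with probability $m_r(x)/\nu_s(x_B)$. By (1), these probabilities sum to one. Induction on the depth, using (2), shows that the expected number of nodes with top $s$ and values $x_B$ is $\nu_s(x_B)$. It also shows that the expected number with piece $r$ and values $x$ is $m_r(x)$. In particular, zero denominators are never reached.

Compare this with a second process. First generate an assembly without values, choosing pieces with probabilities $|m_r|/|\nu_{s(r)}|$. Then draw the values from the product of the factors, which is a distribution by Lemma 1.

In both processes the probability of an outcome is a product over its nodes. The Kullback–Leibler divergence of the first from the second is therefore
$$\sum_{r,x}m_r(x)\log\frac{m_r(x)/\nu_{s(r)}(x_B)}{\psi_r(x)\,|m_r|/|\nu_{s(r)}|}=\mathcal H_0(|z|)-\mathcal H_0(z)-\sum_{r,x}m_r(x)\log\psi_r(x).$$
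It is nonnegative, which proves the lemma. ∎

We now come to the main inequality. It says that the concavity of $\mathcal E$ pays for revealing a variable, in proportion to the mass of that variable.

**Lemma 4.** Let $p$ be a positive probability vector on a nonempty set $A\subseteq\Omega$. For $a\in A$ let $z^a$ be a fractional assembly compatible with $x_t=a$. Then
$$\mathcal E\Big(\sum_ap_az^a\Big)\ge\sum_ap_a\Big[\mathcal E(z^a)+u_t(z^a)\log\frac1{p_a}\Big].$$

*Proof.* For a family $f=(f^a)_{a\in A}$ of nonnegative functions, put $\bar f=\sum_ap_af^a$ and
$$\Delta(f)=\eta(\bar f)-\sum_ap_a\eta(f^a)=\sum_ap_a\sum_xf^a(x)\log\frac{f^a(x)}{\bar f(x)}.$$
Concavity of $\eta$ and the log-sum inequality give
$$\Delta(f)\ge0,\qquad\Delta(f+f')\le\Delta(f)+\Delta(f'),\qquad\Delta(f^\downarrow)\le\Delta(f).\tag{7}$$

We bound $\mathcal E(\sum_ap_az^a)-\sum_ap_a\mathcal E(z^a)$ from below. The linear term contributes zero. The terms $\mathcal H_{t'}$ with $t'\in V\setminus\{t\}$ contribute nonnegative amounts, by concavity.

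In $\mathcal H_0+\mathcal H_t$, the terms $\eta(m_r)$ cancel unless $t$ is new in $r$. So this sum contributes exactly
$$\sum_{r:\ t\text{ new in }r}\Delta(m_r)+\Big[\sum_r\Delta(h^t_r)+\sum_{r,i}\Delta(g^t_{r,i})-\sum_s\Delta(\nu_s)\Big].$$
We have $\Delta(\nu_{s_0})=0$. For $s\ne s_0$, equations (4) and (7) give
$$\Delta(\nu_s)\le\sum_{r:\,s(r)=s}\Delta(h^t_r)+\sum_{(r,i):\,s_i(r)=s}\Delta(g^t_{r,i}).$$
Each $r$, and each pair $(r,i)$, occurs here for at most one $s$. Hence the bracket is nonnegative.

If $t$ is new in $r$, then $t\in C_r$, so the functions $m_r^a$ have disjoint supports. On the support of $m^a_r$ we have $\bar m_r=p_am_r^a$. Thus
$$\Delta(m_r)=\sum_ap_a|m^a_r|\log\frac1{p_a}.$$
Summing over these pieces completes the proof. ∎

**Theorem 1.** Fix $k$. Algorithm 1 is well defined and computes each forecast in time polynomial in $d$, $q$ and the length of the input received so far. There is a constant $c_k$, depending only on $k$, with the following property. For all data, local predictors and orders of revelation, all $N\ge1$, all nonempty $U\subseteq V$, and all networks $(v,S_v)_{v\in U}$ of width $k$,
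$$\sum_{n=1}^N\sum_{t\in U}\ell(n,t)\le-\sum_{n=1}^N\sum_{v\in U}\log K^n_{v,S_v}(x^n_v\mid x^n_{S_v})+c_k|U|\log(2|U|)\log(2d).$$

*Proof.* Put $\theta_j=1-1/(j+1)$. We show that the following hold after $j$ entries have been revealed.

(I) Between rows, $\sum_rL_rm_r+\mathcal E(z)\le\theta_j$ for every scalar assembly $z$.

(II) Within a row, $\Psi(z)\le\theta_j$ for every fractional assembly compatible with the revealed entries.

*Initialization.* A scalar assembly satisfies $\mathcal H_0(z)\le\log M\sum_rm_r$. If $t$ is not new in $r$, the log-sum inequality gives
$$\eta(h^t_r)+\sum_i\eta(g^t_{r,i})-\eta(m_r)-\log(2d)\sum_ig^t_{r,i}\le m_r\log\Big(1+\frac2{2d}\Big)\le\frac{m_r}d.$$
So $\mathcal E(z)\le(1+\log M)\sum_rm_r$. This is (I) for $j=0$.

*Opening a row.* By Lemma 3, (I) applied to $|z|$ gives (II) for $z$.

*Revealing an entry.* Assume (II) before the $j$-th entry, so that the bound is $\theta=\theta_{j-1}$. Each $\Phi_a$ is nonincreasing, and $\Phi_a(1)\le\theta$.

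To test an integer $i$, compute $\Phi_a(i/\Gamma)$ within $\delta/4$ and accept if the result is at most $\theta+\delta/4$. Acceptance implies $\Phi_a(i/\Gamma)\le\theta+\delta/2$. Rejection implies $\Phi_a(i/\Gamma)>\theta$. The integer $\Gamma$ is accepted, and we regard $0$ as rejected. Bisection then finds an accepted integer whose predecessor is rejected, which gives (6).

Let $p$ be a positive probability vector on some $A\subseteq\Omega$, and let $z^a$ attain $\Phi_a(p_a)$. The mixture $\sum_ap_az^a$ is compatible with $y$. Since $\Psi-\mathcal E$ is linear, Lemma 4 and (II) give
$$\sum_{a\in A}p_a\Phi_a(p_a)\le\Psi\Big(\sum_ap_az^a\Big)\le\theta.\tag{8}$$

Suppose that $\sum_a(i_a-1)\ge\Gamma$. Take $A=\{a:i_a>1\}$ and let $p_a$ be proportional to $i_a-1$. Then $p_a\le(i_a-1)/\Gamma$, so $\Phi_a(p_a)>\theta$ for every $a\in A$. This contradicts (8).

Hence $\sum_ai_a<\Gamma+q$, and $Q(a)\ge i_a/(\Gamma+q)$. Using (5), we obtain for every $a$
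$$\Phi_a(Q(a))\le\Phi_a\Big(\frac{i_a}\Gamma\Big)+\log\Big(1+\frac q\Gamma\Big)\le\theta+\delta=\theta_j.$$
If $a$ is revealed, Step 3 adds $u_t(z)\log(1/Q(a))$ to $\Psi(z)$. The last inequality is then exactly (II) after the $j$-th entry.

*Closing a row.* Given a scalar assembly, replace each of its numbers by a point mass of that size at the corresponding restriction of $x^n$. This yields a fractional assembly compatible with $x^n$, with the same value of $\mathcal E$. Statement (II) for it is statement (I) with the updated weights $L_r+\log\psi_r(x^n_{C_r})$.

*The loss bound.* After $N$ rows, apply (I) to the scalar assembly of Lemma 2. Let $\kappa\le|U|(D_U+1)$ be the number of nodes. Every variable of $U$ is new once, and every cherry of the network occurs once. Therefore
$$\sum_rL_rm_r=-\kappa(1+\log M)+\sum_{n=1}^N\Big[\sum_{t\in U}\ell(n,t)+\sum_{v\in U}\log K^n_{v,S_v}(x^n_v\mid x^n_{S_v})\Big].$$
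By (I) and Lemma 2, the sum over $n$ is at most
$$1+|U|(D_U+1)\big(1+\log M+\log(2d)\big).$$
Since $\log M=O_k(\log(2d))$, this is the stated bound.

*Running time.* A forecast needs $O(q\log\Gamma)$ evaluations of the functions $\Phi_a$. Each is a concave maximization over a polytope with $O(dMq^{3k})$ variables and constraints. The objective consists of entropy terms and linear terms. Its coefficients are sums of integers and logarithms of rationals of polynomial length. Fact C applies. ∎

The overhead in Theorem 1 is close to the best possible, even with unlimited computation.

**Proposition 1.** Let $1\le m\le d/2$. For every deterministic forecaster there are local predictors, data, and a network of width $2$ on a set $U$ with $|U|\le2m$, such that the forecaster's loss on $U$ exceeds the network's loss by at least $m\log\lfloor d/2\rfloor-1$.

*Proof.* Take disjoint sets $A,B\subseteq V$ with $|A|=\lfloor d/2\rfloor$ and $|B|=m$. Give the variables distinct binary names of length $N=\lceil\log_2d\rceil$. For a map $f:B\to A$, let column $v\in B$ spell the name of $f(v)$, and let all other columns be zero.

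For $v\in B$ and $s\in A$, let the predictor of $(v,\{s\})$ predict the digits of the name of $s$. Let the predictor of $(s,\emptyset)$ predict zeros. Choose their error probabilities so small that, for each $f$, the corresponding forest on $U=B\cup f(B)$ loses at most $1$ on the table of $f$.

Fix the order of revelation. The $|A|^m$ tables are distinct and agree outside $B$. So the products of the forecaster's probabilities on the columns in $B$ sum to at most $1$ over all $f$. For some $f$, its loss on $B$ is at least $m\log|A|$. ∎

We next compare with junction tree distributions whose parameters, as well as their structure, are chosen in hindsight.

**Theorem 2.** Fix $k$ and $q$. There are a constant $c$ and a deterministic forecaster, using only the data and taking time polynomial in $d$ and $n$ in row $n$, with the following property. Take any interval $I=\{b,\dots,b+N-1\}$ of rows, any nonempty $U\subseteq V$, any junction tree $J$ of width $k$ on $U$, and any distribution $R$ on $J$. Then, on every table,
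$$\sum_{n\in I}\sum_{t\in U}\ell(n,t)\le-\sum_{n\in I}\log R(x^n_U)+\frac{\dim J}2\log N+c|U|\log(2|U|)\log(2d)+2|U|\log(b+1).$$

*Proof.* Let $K^n_{v,S}(\cdot\mid x_S)$ be the predictor of Fact B, applied to the values of $v$ in the earlier rows that have the values $x_S$ on $S$. Apply Fact B to each of the $q^{|S_v|}$ subsequences belonging to each $v\in U$. With Theorem 1, this shows that Algorithm 1 satisfies
$$\sum_{n=1}^N\sum_{t\in U}\ell(n,t)\le-\sum_{n=1}^N\log R(x^n_U)+\frac{\dim J}2\log N+c|U|\log(2|U|)\log(2d).\tag{9}$$

Start a fresh copy of this algorithm at every row $b$, and combine the copies by the method of [5], separately for each variable $t$. The initial weights are $w_b=1/(b(b+1))$, which sum to $1$. In row $n$, announce the weighted average $Q$ of the forecasts $Q^b$ with $b\le n$. Then multiply each of these weights by $Q^b(x^n_t)/Q(x^n_t)$.

The total weight is preserved, so $w_b\le1$ at all times. Hence the loss on variable $t$ during $I$ exceeds that of copy $b$ by at most $\log(b(b+1))$. Sum over $t\in U$ and apply (9) to copy $b$. ∎

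For $U=V$ and $b=1$, the coefficient $\frac12\dim J$ cannot be lowered even if $J$ is known in advance. Indeed, by Rissanen's theorem [15], every forecaster has worst-case excess loss at least $(\frac12\dim J-o(1))\log N$ against this family as $N\to\infty$.

Finally, let the rows be $N$ independent samples from a distribution $P$. Run the single copy used in (9), revealing the variables in the order $1,\dots,d$. Its state after $n-1$ rows defines conditional distributions $Q_n(x_t\mid x_{<t})$ for every possible next row. Put
$$\widehat Q(x)=\prod_{t=1}^d\widehat Q(x_t\mid x_{<t}),\qquad\widehat Q(x_t\mid x_{<t})=\frac1N\sum_{n=1}^NQ_n(x_t\mid x_{<t}).$$
These conditionals are computable in polynomial time, so $\widehat Q$ can be evaluated and sampled efficiently. Its risk on a subset is
$$\mathcal L(U)=\sum_{t\in U}\mathbb E_{X\sim P}\big[-\log\widehat Q(X_t\mid X_{<t})\big].$$

**Theorem 3.** Fix $k$ and $q$. There is a constant $c'$ such that the following hold for every distribution $P$ on $\Omega^V$ and every $N\ge2$.

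(i) For every nonempty $U$, with expectation over the sample,
$$\mathbb E\,\mathcal L(U)\le H_k(U)+c'|U|\,\frac{\log N+\log(2|U|)\log(2d)}N.$$

(ii) For $0<\beta<1$, with probability at least $1-\beta$, all nonempty $U\subseteq V$ satisfy
$$\mathcal L(U)\le H_k(U)+c'|U|\,\frac{\log^2(2dN/\beta)}{\sqrt N}.$$

*Proof.* Let $\lambda_{n,t}$ be the conditional expectation of $\ell(n,t)$ given the first $n-1$ rows. Convexity of $-\log$ gives
$$\mathcal L(U)\le\frac1N\sum_{n=1}^N\sum_{t\in U}\lambda_{n,t}.\tag{10}$$
For (i), take expectations in (9) with $R=P_J$, where $J$ attains $H_k(U)$. Then use (10) and $\dim J\le q^k|U|$.

For (ii), give each cherry the conditional distribution
$$R_{v,S}(x_v\mid x_S)=\Big(1-\frac1N\Big)P(x_v\mid x_S)+\frac1{Nq},$$
choosing undefined conditionals arbitrarily. Its loss lies in $[0,\log(Nq)]$ and has mean at most $H(X_v\mid X_S)+2/N$. The forecasts in Step 2 are at least $1/(\Gamma+q)$, so the losses $\ell(n,t)$ are $O(\log(dN))$.

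There are at most $d^k$ cherries. Apply Hoeffding's inequality to each cherry and Azuma's inequality to each variable. With probability at least $1-\beta$, we have for all cherries and all variables
$$-\frac1N\sum_n\log R_{v,S}(x_v^n\mid x_S^n)\le H(X_v\mid X_S)+\frac2N+\gamma,\qquad\frac1N\sum_n\big(\lambda_{n,t}-\ell(n,t)\big)\le\gamma,$$
where $\gamma=O\big(\log(dN)\sqrt{\log(2d/\beta)/N}\big)$.

On this event, take any $U$ and a junction tree attaining $H_k(U)$. Apply (9) to $R=\prod_vR_{v,S_v}$ and combine it with (10) and the last two inequalities. This gives (ii). ∎

Thus a sample of size polylogarithmic in $d$ gives, with high probability, a single model that is within any fixed error per variable of the best junction tree on every subset. Since $\mathcal L(V)=H(X)+KL(P,\widehat Q)$, the case $U=V$ also compares the divergence of $\widehat Q$ with the optimum sought in [11, 17].

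## 5 Conclusions

For fixed cluster size, one polynomial-time forecaster competes with all junction trees on all subsets of the variables. It needs no positivity, Markov property or ordering condition. Its excess loss on a subset depends only logarithmically on the total number of variables. By Theorem 2, the comparison may also be made with any partition of the data table into blocks, each consisting of a set of variables and an interval of rows and each having its own junction tree.

The algorithm does not solve the NP-hard problem of returning the optimal junction tree. Example 1 shows that the optimal junction tree would not have the property proved here.

Two questions remain open. One is whether the factor $\log(2|U|)$ between Theorem 1 and Proposition 1 can be removed in polynomial time. The other is whether the convex programs can be replaced by updates as simple as those of the greedy algorithms.
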